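# A short convergence proof for the semi-smooth Newton method in control-state constrained DAE optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorems of Gerdts and Kunkel for the Fischer-Burmeister Newton method in DAE optimal control. As in their work, the Newton operators are assumed to have uniformly bounded inverses, and the results on fast convergence assume bounds on a smoothing step. All nonsmooth analysis is replaced by one inequality for two vectors in the plane. One half of it yields local superlinear convergence, and the other half controls the line search. No theory of superposition operators is used, and the merit function is never differentiated. If smoothing is omitted or does not increase the merit function, the merit function tends to zero as soon as some subsequence of iterates is bounded. We also shorten the proof of their solvability theorem for the linear boundary value problem behind the Newton step.

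**Keywords** Optimal control · Semi-smooth Newton method · Differential-algebraic equations · Fischer-Burmeister function · Global convergence

**Mathematics Subject Classification (2000)** 49J15 · 49J52 · 49M15

## 1 Introduction

Constrained mechanical systems and discretized incompressible flows are modelled by differential-algebraic equations (DAEs) of index two. Controlling them under mixed control-state constraints leads to the problem

$$
\begin{array}{ll}
\text{Minimize} & \int_0^1 f_0(x,y,u)\,dt\\
\text{s.t.} & x'=f(x,y,u),\quad g(x)=0,\quad c(x,y,u)\le 0\quad\text{a.e. in }[0,1],\\
& \psi(x(0),x(1))=0.
\end{array}
$$

The differential variable $x\in W^{1,\infty}$, the algebraic variable $y\in L^\infty$ and the control $u\in L^\infty$ have $n_x$, $n_y$ and $n_u$ components. The functions $g,\psi,c$ have $n_y,n_\psi,n_c$ components, and $f_0,f,g,\psi,c$ are of class $C^2$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The space $W^{1,r}$ carries the norm $\max\{\|h\|_{L^r},\|h'\|_{L^r}\}$, and product spaces carry the maximum norm.

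A minimum principle for this problem is due to Gerdts [9]. Gerdts and Kunkel [11] turn it into a nonsmooth equation $F(z)=0$ by means of the function of Fischer [7], and they apply a damped Newton method. This extends the ODE case treated in Gerdts [10]. Smoothing operators and regularity are studied further by Chen and Rabitz [2], and a Riccati implementation for linear ODEs is given by Jones et al. [12].

The existing convergence analysis has two separate foundations.

- The local theory follows Qi and Sun [13]. It takes the semi-smoothness of the Fischer-Burmeister function from Fischer [8] and transfers it to function spaces by the theorems of Ulbrich [15]. The shortest transfer arguments known to us are those of Schiela [14] and of Clason and Valkonen [4, Ch. 14]. They too need a pointwise differentiability property as input, and they do not address the line search.
- The global theory rests on the continuous differentiability of the squared Fischer-Burmeister function, as in De Luca et al. [5]. One shows that the merit function is Fréchet differentiable and computes its derivative along the Newton direction. For the convergence proof itself, [11] refers to [10].

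Our aim is to replace both foundations by one estimate. The error $\rho$ made at $q$ by linearizing the Fischer-Burmeister function at $p$ satisfies

$$
(|p|+|q|)\,\rho\le 2|q-p|^2 .
$$

When $q$ comes from the solution, the weight $|q|$ supplies an explicit majorant that proves semi-smoothness. When $p$ comes from the current iterate, the weight $|p|$ shows that the error is almost orthogonal to the residual, which is all that the line search needs.

The inequality is a form of the inner product inequality of Dunkl and Williams [6], and we include its short proof. Its two halves correspond to known facts, namely semi-smoothness [8] and the Lipschitz continuity of the gradient of the squared function, see Chen et al. [3]. The use of dominated convergence is borrowed from [14, 4]. The final Newton and Armijo arguments are classical [13, 1]. Our contribution is the reduction of the whole analysis to this one estimate.

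Three points in [11] require an interpretation.

1. Its Newton operator contains second derivatives of the Hamilton function $H$, which itself contains $g'$. We state the tacit assumption that $H'_x$ is $C^1$. It holds if $g\in C^3$.
2. The global theorem needs some condition on the smoothing step, which is omitted in [11, Remark 3]. We admit every smoothing step that does not increase the merit function.
3. We use the merit function as it is defined in [11] and used in the proof of Theorem 6 there, namely half the squared $Y_2$-norm of $F$. The expanded formula in [11] lacks one term. Remark 3 discusses the consequences.

Section 2 contains the basic estimate and the local result (Theorems 1 and 2 of [11]). Section 3 treats the linear boundary value problem (Theorem 4 of [11]) and is independent of the other sections. Section 4 proves global convergence and the eventual acceptance of full steps (Theorems 5 and 6 of [11]). No proof relies on a result from the papers cited above.

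## 2 Local Convergence of the Newton Iteration

Let

$$
H:=f_0+\lambda_f^\top f+\lambda_g^\top g'f+\eta^\top c ,
$$

and assume throughout that $H'_x$ is $C^1$. The unknown is $z=(x,y,u,\lambda_f,\lambda_g,\eta,\zeta,\sigma)$. For $1\le r\le\infty$, the space $Z_r$ consists of all such $z$ with $x,\lambda_f\in W^{1,r}$, with $y,u,\lambda_g,\eta\in L^r$, and with $\zeta\in\mathbb R^{n_y}$, $\sigma\in\mathbb R^{n_\psi}$.

With $\mathbf 1=(1,1)^\top$, the Fischer-Burmeister function is

$$
\varphi(p):=|p|-\mathbf 1^\top p,\qquad p\in\mathbb R^2 .
$$

It is Lipschitz continuous, satisfies $|\varphi(p)|\le3|p|$, and vanishes exactly when the entries of $p$ are nonnegative with product zero. Put $p_i(z):=(-c_i(x,y,u),\eta_i)^\top$. The conditions of the minimum principle read $F(z)=0$, where $F=(F_1,F_2)$ and

$$
F_1(z):=\begin{pmatrix}
x'-f\\ g(x)\\ \lambda_f'+H_x'^{\top}\\ H_y'^{\top}\\ \psi(x(0),x(1))\\
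\lambda_f(0)+\psi_{x_0}'^{\top}\sigma+g'(x(0))^\top\zeta\\
\lambda_f(1)-\psi_{x_1}'^{\top}\sigma\\ H_u'^{\top}
\end{pmatrix},
\qquad
F_2(z):=\big(\varphi(p_i(z))\big)_{i=1}^{n_c}.
$$

In the image space $Y_r$, the row $g(x)$ is measured in $W^{1,r}$, the three boundary rows in the Euclidean norm, and all other rows in $L^r$. We write $\|\cdot\|_r$ for the norms of both $Z_r$ and $Y_r$. Note that $\|\cdot\|_r\le\|\cdot\|_\infty$ and that $F$ maps $Z_\infty$ into $Y_\infty$.

Collect the smooth quantities in $P:=(F_1,p_1,\dots,p_{n_c})$, with $p_i$ measured in $L^r$. Every row of $P$, and also $\frac{d}{dt}g(x)=g'(x)x'$, is a $C^1$ function of the finite-dimensional vector formed by $z(t)$, $x'(t)$, $\lambda_f'(t)$ and the end values of $x$ and $\lambda_f$. If $z$ and $w$ range over a bounded subset of $Z_\infty$, these vectors stay in a compact ball. On that ball the derivatives are bounded and uniformly continuous, so the mean value theorem gives

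$$
\|P(w)-P(z)\|_r=O(\|w-z\|_r),\qquad
\|P(w)-P(z)-P'(z)(w-z)\|_\infty=o(\|w-z\|_\infty),
\tag{1}
$$

uniformly on the bounded set. For the end values we have used $|h(t)|\le2\|h\|_{W^{1,r}}$. Since $\varphi$ is Lipschitz continuous, also

$$
\|F(w)-F(z)\|_r=O(\|w-z\|_r)\qquad\text{on bounded subsets of }Z_\infty .
\tag{2}
$$

The generalized Jacobian $\partial_*F(z)$ consists of the operators

$$
Vh=\Big(F_1'(z)h,\ \big((e_i-\mathbf 1)^\top p_i'(z)h\big)_{i=1}^{n_c}\Big),
$$

where each $e_i:[0,1]\to\mathbb R^2$ is measurable with $|e_i|\le1$ and $p_i(z)=|p_i(z)|\,e_i$ a.e. This is the set used in [11], because $e_i-\mathbf 1$ runs through Clarke's generalized gradient of $\varphi$ at $p_i(z)$. Each $V$ is bounded from $Z_r$ to $Y_r$ for every $r$.

**Lemma 1** *Let $p,q,e\in\mathbb R^2$ with $|e|\le1$ and $p=|p|e$. Then*

$$
\rho:=\varphi(q)-\varphi(p)-(e-\mathbf 1)^\top(q-p)
$$

*satisfies $0\le\rho\le2|q|$ and $(|p|+|q|)\,\rho\le2|q-p|^2$.*

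*Proof.* Put $a=|p|$ and $b=|q|$, and write $e^\top q=\gamma b$ with $|\gamma|\le1$. Since $e^\top p=a$, we have $\rho=(1-\gamma)b\in[0,2b]$. Since $p^\top q=\gamma ab$,

$$
2|q-p|^2=(1-\gamma)(a+b)^2+(1+\gamma)(a-b)^2\ge(a+b)\rho. \qquad\square
$$

The next lemma contains everything we need to know about the nonsmoothness of $F$.

**Lemma 2** *Let $z,w$ range over a bounded subset of $Z_\infty$, let $V\in\partial_*F(z)$, and put*

$$
R:=F(w)-F(z)-V(w-z),\qquad \delta:=\|w-z\|_\infty .
$$

*(a) For fixed $w$ and $1\le r<\infty$, we have $\|R\|_r=o(\delta)$, uniformly in $z$ and $V$.*

*(b) We have $\|R\|_\infty=O(\delta)$ and $\langle F(z),R\rangle=o(\delta)$, uniformly in $z$, $w$ and $V$. Here $\langle\cdot,\cdot\rangle$ is the sum of the natural inner products of the factors of $Y_2$.*

*Proof.* Let $\rho(t)$ be the quantity of Lemma 1 for $p=p_i(z)(t)$, $q=p_i(w)(t)$ and $e=e_i(t)$. By (1), up to a term that is $o(\delta)$ in $Y_\infty$, the $F_1$-part of $R$ is zero and the $i$-th row of its $F_2$-part is $\rho$. So it suffices to estimate $\rho$.

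By (1) there is a constant $L$ with $|q-p|\le L\delta$ a.e. Lemma 1 and $|q-p|\le|p|+|q|$ give

$$
\rho\le2L\delta,\qquad |q|\,\rho\le2L^2\delta^2,\qquad |p|\,\rho\le2L^2\delta^2 .
\tag{3}
$$

(a) Where $q=0$ we have $\rho=0$. Elsewhere $\rho/\delta\le\min\{2L,\,2L^2\delta/|q|\}$. This majorant is independent of $z$ and $V$, is bounded, and tends to zero pointwise as $\delta\to0$. Hence it tends to zero in $L^r$.

(b) The first inequality in (3) gives $\|R\|_\infty=O(\delta)$. The third gives $|\varphi(p)\rho|\le6L^2\delta^2$. As $F(z)$ is bounded in $Y_\infty$, it follows that $\langle F(z),R\rangle=o(\delta)$. $\square$

Following [15, 11], the method includes smoothing operators $S_k:Z_r\to Z_\infty$.

**Algorithm 1 (Local Method)**

(0) Pick $z^0\in Z_\infty$ and put $k=0$.

(1) Stop if $F(z^k)=0$.

(2) Take any $V_k\in\partial_*F(z^k)$ and solve $V_kd^k=-F(z^k)$.

(3) Put $z^{k+1}=S_k(z^k+d^k)$, increase $k$ by one and return to (1).

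**Theorem 1** *Let $F(z_*)=0$ with $z_*\in Z_\infty$, and let $1\le r\le\infty$. If $r=\infty$, assume in addition that the conclusion of Lemma 2(a) holds for $w=z_*$. Suppose that, with positive constants $\Delta,C,C_S$,*

*(i) every $V\in\partial_*F(z)$ with $\|z-z_*\|_\infty<\Delta$ is invertible, and $\|V^{-1}\|_{\mathcal L(Y_r,Z_r)}\le C$;*

*(ii) $\|S_k(z^k+d^k)-z_*\|_\infty\le C_S\|z^k+d^k-z_*\|_r$ for all $k$.*

*If $z^0$ is close enough to $z_*$, then Algorithm 1 is well defined and converges superlinearly to $z_*$ in $Z_\infty$. If moreover $F(z^k)\neq0$ for all $k$ and, with a constant $\tilde C_S$,*

*(iii) $\|S_k(z^k+d^k)-z^k\|_\infty\le\tilde C_S\|d^k\|_r$ for all $k$,*

*then $\|F(z^{k+1})\|_r/\|F(z^k)\|_r\to0$.*

*Proof.* Write $\delta_k=\|z^k-z_*\|_\infty$ and $\hat z^k=S_k(z^k+d^k)$. For $z=z^k$, $w=z_*$ and $V=V_k$, the remainder in Lemma 2 is $R=V_k(z^k+d^k-z_*)$. Thus (i), Lemma 2(a) and (ii) give

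$$
\|z^k+d^k-z_*\|_r=o(\delta_k),\qquad \|\hat z^k-z_*\|_\infty=o(\delta_k).
\tag{4}
$$

In particular, there is $\bar\delta\in(0,\Delta)$ such that

$$
\delta_k\le\bar\delta\quad\Longrightarrow\quad\|\hat z^k-z_*\|_\infty\le\delta_k/2 .
\tag{5}
$$

If $\delta_0\le\bar\delta$, induction shows that the iteration is well defined and converges. By (4) the rate is superlinear.

For $\delta_k\le\bar\delta$, the triangle inequality together with (5), (iii) and (i) gives

$$
\delta_k\le2\|\hat z^k-z^k\|_\infty\le2\tilde C_SC\,\|F(z^k)\|_r .
\tag{6}
$$

On the other hand, $\|F(\hat z^k)\|_r=o(\delta_k)$ by (2) and (4). This proves the last claim. $\square$

*Remark 1* Conditions (i)–(iii) are the hypotheses of [11], where the norm of $d^k$ in (iii) is misprinted as a $Y_r$-norm. For $r<\infty$, conditions (ii) and (iii) are real restrictions even when $S_k$ is the identity. We do not construct operators that satisfy them.

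## 3 The Search Direction and Uniform Non-Singularity

Suppose that the algebraic rows of the Newton equation can be solved for the increments of $u$, $\eta$ and $\lambda_g$. Sufficient conditions are given in [11, Sect. 3]. If $\zeta$ and $\sigma$ are regarded as constant functions, what remains is a boundary value problem

$$
T(\xi,y):=\begin{pmatrix}\xi'-A\xi-Dy\\ G\xi\\ E_0\xi(0)+E_1\xi(1)\end{pmatrix}
=\begin{pmatrix}\omega_1\\ \omega_2\\ \omega_3\end{pmatrix}.
\tag{7}
$$

Here $\xi$ has $n=2n_x+n_\psi+n_y$ components and $y$ has $m=n_y$. The matrix functions $A$ and $D$ are measurable, and the $m\times n$ matrix function $G$ is absolutely continuous. The matrices $E_0,E_1$ are of size $(n-m)\times n$. For $1\le r\le\infty$ we regard $T$ as a map

$$
T:W^{1,r}\times L^r\to L^r\times W^{1,r}\times\mathbb R^{n-m}.
$$

Where $M:=GD$ is invertible, put

$$
Q:=G'+GA,\qquad B:=A-DM^{-1}Q,\qquad v:=G\omega_1-\omega_2',\qquad \omega:=\omega_1-DM^{-1}v .
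$$

Let $\Phi'=B\Phi$ with $\Phi(0)=I$, and let the columns of $\Gamma$ form an orthonormal basis of $\ker G(0)$.

**Theorem 2** *Suppose that, with positive constants $C,C_1,\kappa$,*

*(i) $|A|,|D|,|G|,|G'|\le C$ a.e.;*

*(ii) $M$ is invertible with $|M^{-1}|\le C_1$ a.e.;*

*(iii) $J:=(E_0+E_1\Phi(1))\Gamma$ satisfies $|J\mu|\ge\kappa|\mu|$ for all $\mu$.*

*Then the following hold.*

*(a) There is a matrix $\Pi$ with $G(0)\Pi=I$ and $|\Pi|\le CC_1$. The solutions of $G(0)\xi_0=\omega_2(0)$ are exactly the vectors $\xi_0=\Pi\omega_2(0)+\Gamma\mu$ with $\mu\in\mathbb R^{n-m}$.*

*(b) For each such $\xi_0$, the first two rows of (7) have exactly one solution with $\xi(0)=\xi_0$, namely*

$$
\xi(t)=\Phi(t)\Big(\Pi\omega_2(0)+\Gamma\mu+\int_0^t\Phi(s)^{-1}\omega(s)\,ds\Big),\qquad y=-M^{-1}(v+Q\xi).
\tag{8}
$$

*(c) $T$ is bijective, and $\|T^{-1}\|$ has a bound that depends only on $C$, $C_1$, $\kappa$, $|E_0|$ and $|E_1|$.*

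*Proof.* (a) For almost every $t$, the matrix $D(t)M(t)^{-1}$ is a right inverse of $G(t)$ of norm at most $CC_1$. Let $\Pi$ be a limit of these matrices along a sequence $t_j\to0$. Continuity of $G$ gives $G(0)\Pi=I$. Hence $\ker G(0)$ has dimension $n-m$, and (a) follows.

(b) The absolutely continuous function $G\xi-\omega_2$ vanishes at $0$. Given the first row of (7), its derivative is $Q\xi+My+v$. The first two rows are therefore equivalent to

$$
y=-M^{-1}(v+Q\xi),\qquad \xi'=B\xi+\omega ,
$$

and variation of constants gives (8).

(c) Gronwall's lemma gives $|\Phi^{\pm1}|\le\exp\|B\|_{L^\infty}$. Thus every matrix in (8) and in $\xi'=B\xi+\omega$ is bounded in terms of $C$ and $C_1$. Consequently the linear map $(\mu,\omega_1,\omega_2)\mapsto(\xi,y)\in W^{1,r}\times L^r$ has norm at most some $K_0=K_0(C,C_1)$.

Let $\xi^0$ be the function (8) for $\mu=0$. The last row of (7) reads

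$$
J\mu=\omega_3-E_0\xi^0(0)-E_1\xi^0(1).
$$

The matrix $J$ is square by (a), and $|J^{-1}|\le1/\kappa$ by (iii). So there is exactly one solution $\mu$, and

$$
\|T^{-1}\|\le K_0\max\Big\{1,\ \frac{1+2K_0(|E_0|+|E_1|)}{\kappa}\Big\}. \qquad\square
$$

*Remark 2* Index reduction and shooting are taken from [11], and formula (8) is part of the statement there. The limit argument in (a) replaces a QR decomposition. It also bounds $\Pi$, and it avoids using (ii) at the single point $t=0$. Applying the one bound $K_0$ twice replaces the chain of estimates in [11].

## 4 Globalization

The merit function is

$$
\Theta(z):=\tfrac12\langle F(z),F(z)\rangle ,
$$

with the inner product of Lemma 2. The norm of this inner product is equivalent to $\|\cdot\|_2$.

**Algorithm 2 (Global Method)**

(0) Pick $z^0\in Z_\infty$, $\beta\in(0,1)$ and $\tau\in(0,1/2)$, and put $k=0$.

(1) Stop if $F(z^k)=0$.

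(2) Take any $V_k\in\partial_*F(z^k)$ and solve $V_kd^k=-F(z^k)$.

(3) Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with

$$
\Theta(z^k+\alpha d^k)\le(1-2\tau\alpha)\,\Theta(z^k).
\tag{9}
$$

(4) Put $z^{k+1}=S_k(z^k+\alpha_kd^k)$, increase $k$ by one and return to (1).

By (10) below, the derivative of $\Theta$ at $z^k$ in the direction $d^k$ is $-2\Theta(z^k)$. Hence (9) is the Armijo test of [11]. We assume that the algorithm does not stop, since otherwise it has found a zero.

**Theorem 3** *Suppose that every $V_k$ is invertible with $\|V_k^{-1}\|_{\mathcal L(Y_\infty,Z_\infty)}\le C$. Suppose also that $\Theta(z^{k+1})\le\Theta(z^k+\alpha_kd^k)$ for all $k$, as is the case when smoothing is omitted.*

*Then each line search terminates. If $\{z^k\}$ has a subsequence that is bounded in $Z_\infty$, then $\Theta(z^k)\to0$. In particular, every accumulation point of $\{z^k\}$ in $Z_\infty$ is a zero of $F$.*

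*Proof.* Let $\mathcal K$ be a set of indices on which $z^k$ is bounded in $Z_\infty$. Then $F(z^k)$, and hence $d^k$, is bounded on $\mathcal K$ as well. Apply Lemma 2(b) with $z=z^k$, $w=z^k+\alpha d^k$ and $V=V_k$. Since $F(w)=(1-\alpha)F(z^k)+R$,

$$
\begin{aligned}
\Theta(z^k+\alpha d^k)&=(1-\alpha)^2\Theta(z^k)+(1-\alpha)\langle F(z^k),R\rangle+\tfrac12\langle R,R\rangle\\
&=(1-2\alpha)\,\Theta(z^k)+o(\alpha),
\end{aligned}
\tag{10}
$$

uniformly for $k\in\mathcal K$.

Given $\theta>0$, choose a power $\bar\alpha$ of $\beta$ at which the error term is at most $2(1-\tau)\theta\bar\alpha$. Then $\bar\alpha$ passes the test (9) for all $k\in\mathcal K$ with $\Theta(z^k)\ge\theta$. Taking $\mathcal K=\{k\}$ and $\theta=\Theta(z^k)$ shows that the line search terminates.

The values $\Theta(z^k)$ decrease to a limit $\theta\ge0$. If $\mathcal K$ is infinite and $\theta>0$, then $\alpha_k\ge\bar\alpha$ on $\mathcal K$. So $\Theta$ is reduced infinitely often by the factor $1-2\tau\bar\alpha$, which contradicts $\theta>0$.

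Finally, an accumulation point provides a bounded subsequence, and $\Theta$ is continuous by (2). $\square$

The bounded subsequence is a weaker hypothesis than the accumulation point required in [11]. Wachsmuth [16] explains why this distinction matters in function spaces. By another method he obtains convergence of the iterates themselves for strongly convex problems.

**Theorem 4** *Let the hypotheses of Theorem 3 hold, and let $z_*$ be an accumulation point of $\{z^k\}$ in $Z_\infty$. Suppose that conditions (i)–(iii) of Theorem 1 hold at $z_*$ with $r=2$. Then $\alpha_k=1$ for all large $k$, and $z^k\to z_*$ superlinearly in $Z_\infty$.*

*Proof.* Theorem 3 gives $F(z_*)=0$. The estimates (4)–(6) concern a single step, so they remain valid here. For $\delta_k\le\bar\delta$, the points $z^k+d^k$ are bounded in $Z_\infty$. Hence (2), (4) and (6) give

$$
\|F(z^k+d^k)\|_2=O(\|z^k+d^k-z_*\|_2)=o(\delta_k)=o(\|F(z^k)\|_2)\qquad\text{as }\delta_k\to0 .
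$$

After decreasing $\bar\delta$, the inequality $\delta_k\le\bar\delta$ therefore implies that $\alpha=1$ passes (9). Then $z^{k+1}=\hat z^k$, and $\delta_{k+1}\le\delta_k/2$ by (5).

Some iterate satisfies $\delta_k\le\bar\delta$, because $z_*$ is an accumulation point. All later steps are then full steps, and (4) gives the rate. $\square$

*Remark 3* The expanded formula for $\Theta$ in [11] omits the term $\frac12\|\frac{d}{dt}g(x)\|_{L^2}^2$. Call the resulting function $\Theta_0$. Theorem 3 and its proof hold unchanged for $\Theta_0$. Theorem 4 does not, as the following example shows.

Take scalar variables with $f_0=u^2/2$, $f=y+y^3$ and $g=x$, and without $\psi$ and $c$. Then $z_*=0$. The Newton equation can be solved successively for the increments of $x,y,\lambda_f,\zeta,\lambda_g,u$, so the inverses are uniformly bounded near $0$ for every $r$.

Let $y$ alternate between $\varepsilon$ and $-\varepsilon$ on $N$ equal subintervals, let $x(t)=\int_0^tf(y)\,ds$, and set all other components to zero. At this point $\Theta_0=O(N^{-2})$. The full step leads to $x=0$ and $y^+=2y^3/(1+3y^2)$, where $\Theta_0$ is positive and independent of $N$. So the full step is rejected for large $N$.

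Let $S_k$ leave the full step fixed. Conditions (ii) and (iii) of Theorem 1 then hold with constants $1$, because $|x'|$, $|y|$ and $|y^+|$ are constant. Let $S_k$ send the damped step to another point of the above form, with $\varepsilon$ halved and with $N$ so large that $\Theta_0$ does not increase and the next full step is again rejected. All hypotheses hold and $z^k\to0$, but no full step is ever taken. We make no claim about full steps for $\Theta_0$ when smoothing is omitted.

## References

1. L. Armijo, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pacific Journal of Mathematics, 16 (1966), pp. 1–3.
2. J. Chen and H. Rabitz, *On lifting operators and regularity of nonsmooth Newton methods for optimal control problems of differential algebraic equations*, Journal of Optimization Theory and Applications, doi:10.1007/s10957-018-1364-8.
3. J.-S. Chen, D. Sun, and J. Sun, *The $SC^1$ property of the squared norm of the SOC Fischer-Burmeister function*, Operations Research Letters, 36 (2008), pp. 385–392.
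4. C. Clason and T. Valkonen, *Introduction to Nonsmooth Analysis and Optimization*, arXiv:2001.00216.
5. T. De Luca, F. Facchinei, and C. Kanzow, *A semismooth equation approach to the solution of nonlinear complementarity problems*, Mathematical Programming, 75 (1996), pp. 407–439.
6. C. F. Dunkl and K. S. Williams, *A simple norm inequality*, American Mathematical Monthly, 71 (1964), pp. 53–54.
7. A. Fischer, *A special Newton-type optimization method*, Optimization, 24 (1992), pp. 269–284.
8. A. Fischer, *Solution of monotone complementarity problems with locally Lipschitzian functions*, Mathematical Programming, 76 (1997), pp. 513–532.
9. M. Gerdts, *Local minimum principle for optimal control problems subject to index-two differential-algebraic equations*, Journal of Optimization Theory and Applications, 130 (2006), pp. 443–462.
10. M. Gerdts, *Global convergence of a nonsmooth Newton method for control-state constrained optimal control problems*, SIAM Journal on Optimization, 19 (2008), pp. 326–350.
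11. M. Gerdts and M. Kunkel, *A globally convergent semi-smooth Newton method for control-state constrained DAE optimal control problems*, Hamburger Beiträge zur Angewandten Mathematik, Nr. 2008-09, 2008.
12. S. J. Jones, D. Liao-McPherson, and M. M. Nicotra, *A semi-smooth Newton method for the constrained optimal control of continuous-time linear systems*, arXiv:2605.06991, 2026.
13. L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Mathematical Programming, 58 (1993), pp. 353–367.
14. A. Schiela, *A simplified approach to semismooth Newton methods in function space*, SIAM Journal on Optimization, 19 (2008), pp. 1417–1432.
15. M. Ulbrich, *Nonsmooth Newton-like Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*, Habilitation, Technical University of Munich, 2002.
16. D. Wachsmuth, *A globalized inexact semismooth Newton method for strongly convex optimal control problems*, Journal of Nonsmooth Analysis and Optimization, 6 (2026), article 15574.
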